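# A SHARP THRESHOLD FOR SOLVING THE RESTRICTED LEAST SQUARES PROBLEM BY DELETION

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to impose non-negativity in least squares is to delete the most negative coefficient, refit, and repeat. Clark, who used this as the first stage of an exact algorithm, observed that its result is usually already optimal. This paper determines when that is so for large linear models with an $m\times n$ matrix of independent Gaussian entries, Gaussian noise, $\liminf m/n>1$, and non-negative true coefficients whose limiting distribution has a positive fraction at or below the noise level. There is a sharp threshold at $m=\alpha_*n\log n$, where $\alpha_*$ is explicit and is about $0.214$ for pure noise. Above the threshold, deletion finds the exact optimum with high probability. Below it, every deletion rule guided by the coefficients, standard errors and multipliers of the regressions already solved fails with high probability. If $m\sim\alpha n\log n$ with $0<\alpha<\alpha_*$, the most negative rule misses the optimal value by $n^{1-\alpha/\alpha_*+o(1)}$ times the noise variance, no such rule has a smaller exponent, and Clark's algorithm solves $n^{1-\alpha/(2\alpha_*)+o(1)}$ superfluous subproblems.

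## 1. Introduction

**1.1. THE PROBLEM.** Given an $m\times n$ matrix $X$ of rank $n$ and $y\in\mathbb R^m$, we consider

$$\text{minimize } L(\lambda)=|y-X\lambda|^2\quad\text{subject to }\lambda\geqslant0. \tag{P}$$

Waterman [13] and Armstrong and Frome [2] solve P through unrestricted regressions on subsets of the variables. Clark [4] deletes negative variables one at a time until the solution is feasible, and then corrects it by steps like those of Lawson and Hanson [10]. We call the first stage the *descent*. It is also used on its own, for example in the deconvolution of gene expression data [1].

Clark reported three things from experiments on random data. The descent alone found the optimum in more than nine cases out of ten. Deleting the most negative variable was one of the two best rules tried. The number of subproblems grew linearly with $n$. He proved the last of these only under the assumption that no feasible solution encountered violates more than one Kuhn–Tucker condition.

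Worst-case results do not account for these observations. Disser and Mosis [7] show that the Lawson–Hanson algorithm can take exponentially many steps. De Loera, Haddock and Rademacher [6] had shown this for a version of Wolfe's related method, and asked about its behaviour on random data. Fujishige, Kitahara and Végh [9] give polynomial bounds in terms of a condition measure. Chen and Xia [3] prove a linear bound for Bard's most negative pivoting rule when a Cayley transform of the matrix has maximum row sum norm bounded away from 1. They also show that no pivot is wasted when this norm is below $1/3$. For normalized Gaussian data the absolute off-diagonal row sums of $X^\top X$ are of order $n/\sqrt m$, so conditions of this kind call for $m$ of order $n^2$.

This paper treats all three observations in a Gaussian model. We find the threshold at which the descent becomes exact. We prove that no rule using the regression output has a lower threshold. We also determine the number of subproblems on both sides of it.

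The closest probabilistic work is that of Tropp and Gilbert [12] and Fletcher and Rangan [8], who give sufficient sample sizes for forward selection to recover a sparse signal. We borrow from [12] the comparison with an auxiliary run that is independent of part of the data. We borrow from [8] the observation that successive steps are so strongly correlated that a union bound over them is wasteful. Here, however, the target is the optimum of P, which depends on all the data and has many coefficients close to zero. The lower bound must also hold for arbitrary adaptive rules.

The rest of Section 1 sets out the notation, the algorithm and the model. Section 2 analyses the descent, first for arbitrary rules and then for the most negative rule. Section 3 counts the subproblems. Section 4 collects the results and evaluates the threshold. Section 5 extends the lower bound to other algorithms, and Section 6 concludes.

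**1.2. NOTATION.** We write $|x|$ for the Euclidean norm, $x_-$ for the vector of negative parts $\max(-x_j,0)$, and $e_j$ for a coordinate vector. The columns of $X$ are $x_j$. Also:

- $G=X^\top X$, $H=G^{-1}$, $E=G-I$, and $u(\lambda)=G\lambda-X^\top y=\frac12\nabla L(\lambda)$.
- $\lambda^J$ solves the *subproblem* of minimizing $L$ subject to $\lambda_j=0$ for $j\in J$. Its multipliers are $u^J=u(\lambda^J)$, which vanish off $J$.
- $\lambda^*$ solves P, $u^*=u(\lambda^*)$, and $J^*=\{j:\lambda_j^*=0\}$. Thus $u^*\geqslant0$, and $u^*$ vanishes off $J^*$.
- Deleting variable $j$ is *wrong* if $\lambda^*_j>0$, and $M(J)=\sum_{j\in J}(\lambda_j^*)^2$.

**1.3. THE ALGORITHM.** With the choices recommended in [4], and ties broken by least index, Clark's algorithm is as follows.

1. Put $J=\emptyset$ and compute $\lambda^J$.
2. While $\lambda^J\not\geqslant0$, add the index of its most negative coordinate to $J$ and recompute $\lambda^J$.
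3. If $u^J\geqslant0$, stop. Otherwise put $p=\lambda^J$, remove from $J$ the index of the most negative multiplier, and recompute $\lambda^J$.
4. While $\lambda^J\not\geqslant0$, move $p$ towards $\lambda^J$ as far as $p\geqslant0$ allows, add the blocking index to $J$, and recompute $\lambda^J$. Then go to 3.

Steps 1 and 2 form the descent. Its index sets are $J_0\subset\dots\subset J_\tau$, and its solutions are $\lambda^i=\lambda^{J_i}$. Thus $\lambda^\tau$ is the first feasible solution. The total number of subproblems solved is $N$.

**1.4. THE MODEL.** The following assumptions hold throughout. The entries of $X$ are independent $N(0,1/m)$, and

$$y=X\beta+w,$$

where $w\sim N(0,I)$ is independent of $X$ and $\beta\geqslant0$ is deterministic. The two variances are only a normalization. As $n\to\infty$,

$$\liminf m/n>1,\qquad m/(n\log n)\to\alpha\in[0,\infty],$$

and the empirical distribution of the $\beta_j$ converges weakly on $[0,\infty]$ to a law $\nu$ with $\nu(\{\infty\})<1$. Pure noise, $\beta=0$, is included.

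Let $\zeta$ be the sum of a variable with law $\nu$ and an independent standard normal variable. Define

$$V(t)=\mathbb E[\zeta^2;\,-t\leqslant\zeta<0],\qquad \alpha_*=2\sup_{t>0}\frac{V(t)}{t^2},\qquad \gamma=1-\frac{\alpha}{\alpha_*}. \tag{1}$$

Clearly $0<\alpha_*<\infty$.

"With high probability" (w.h.p.) means with probability tending to 1. The statement $Y=n^{b+o(1)}$ for a random $Y$ means that $n^{b-\delta}\leqslant Y\leqslant n^{b+\delta}$ w.h.p. for every $\delta>0$. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always taken large.

Put $A=[w/\sqrt m,\,X]$ and $Z=H^{1/2}X^\top w$. Then $Z$ is standard normal and independent of $X$, and

$$\lambda^\emptyset=\beta+H^{1/2}Z.$$

The singular values of $A$ lie within $(\sqrt{n+1}+s)/\sqrt m$ of 1 with probability at least $1-2e^{-s^2/2}$ [5, Theorem II.13]. Take $s=n^{1/4}$. We obtain numbers $\sigma_-\leqslant1\leqslant\sigma_+$, bounded away from $0$ and $\infty$, such that the event

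$$\Omega=\{\sigma_-I\preceq A^\top A\preceq\sigma_+I,\ \ |Z|^2\leqslant2n\}$$

holds w.h.p. Here $\varepsilon=\max|\sigma_\pm-1|=O(\sqrt{n/m})$, and $\|E\|\leqslant\varepsilon$ on $\Omega$.

If $\lambda$ minimizes $L$ over a closed convex set containing $\beta$, then $|X(\lambda-\beta)|\leqslant|X(\lambda^\emptyset-\beta)|=|Z|$, since projections are non-expansive. On $\Omega$, therefore,

$$|\lambda-\beta|\leqslant C\sqrt n. \tag{2}$$

On $\Omega$ we also have

$$L(\lambda)-L(\lambda^*)\geqslant\sigma_-|\lambda-\lambda^*|^2\quad\text{for all }\lambda\geqslant0. \tag{3}$$

Finally, the empirical distribution function of $\beta+Z$ converges in probability to that of $\zeta$, by Chebyshev's inequality. The convergence is uniform on $(-\infty,1]$, because the functions are monotone and $\zeta$ has a bounded density on $\mathbb R$.

## 2. The descent

**2.1. FREEING ONE VARIABLE.** Fix $k$. We regress the other columns on $x_k$, which is the classical device of partial regression. Let $A_k$ be $A$ without $x_k$, and put

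$$R=|x_k|^2,\qquad h=(h_0,h')=A_k^\top x_k/R,\qquad \tilde A=A_k-x_kh^\top.$$

Let $\tilde X$ consist of the last $n-1$ columns $\tilde x_j$ of $\tilde A$, and let $\tilde G=\tilde X^\top\tilde X$. A prime on $\lambda$ or $\beta$ means that coordinate $k$ is omitted. For $\mu\in\mathbb R^{n-1}$ put

$$v(\mu)=(\sqrt m,\ \beta'-\mu),\qquad \tilde L(\mu)=|\tilde Av(\mu)|^2,\qquad \ell(\mu)=\beta_k+h^\top v(\mu).$$

Splitting the residual into its parts along and orthogonal to $x_k$ gives

$$L(\lambda)=\tilde L(\lambda')+R\,(\lambda_k-\ell(\lambda'))^2. \tag{4}$$

The matrix $\tilde A^\top\tilde A$ is a Schur complement of $A^\top A$. So on $\Omega$ its eigenvalues, and also $R$, lie in $[\sigma_-,\sigma_+]$.

**LEMMA 1.** *The pair $(R,h)$ is independent of $\tilde A$. Moreover $mR\sim\chi^2_m$, and $h\sim N(0,I/(mR))$ given $R$.*

PROOF. Given $x_k$, the components of the columns of $A_k$ along and orthogonal to $x_k$ are independent Gaussian vectors. The conditional law of $h$ is as stated and depends only on $R$. That of $\tilde A$ depends only on the direction of $x_k$, which is independent of $R$. ∎

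The *reduced problem* is to minimize $\tilde L(\mu)$ over $\mu\geqslant0$. Its solution $\mu^*$ is a function of $\tilde A$. Put $z_k=\ell(\mu^*)$, and let $\lambda^{(k)}$ be $\mu^*$ with $z_k$ inserted in position $k$. By (4), $\lambda^{(k)}$ solves P with the $k$th constraint removed.

**LEMMA 2.** (a) *If $z_k\geqslant0$, then $\lambda^*=\lambda^{(k)}$. If $z_k<0$, then $\lambda_k^*=0$ and, on $\Omega$,*

$$\sigma_-|z_k|\leqslant u_k^*\leqslant\sigma_+|z_k|,\qquad|\lambda^{(k)}-\lambda^*|\leqslant C|z_k|.$$

(b) *For $x>0$, $\Pr(0<\lambda_k^*\leqslant x)\leqslant x$. In particular, w.h.p. every positive $\lambda_k^*$ exceeds $n^{-2}$.*

PROOF. (a) If $z_k\geqslant0$, then $\lambda^{(k)}$ is feasible and so optimal. If $\lambda_k^*>0$, then the $k$th constraint is inactive, and again $\lambda^*=\lambda^{(k)}$. So $z_k<0$ implies $\lambda_k^*=0$.

In that case put $d=\lambda^{(k)}-\lambda^*$, so that $Gd=u(\lambda^{(k)})-u^*$. Complementarity gives $d_j(Gd)_j\leqslant0$ for $j\neq k$, while $d_k=z_k$ and $(Gd)_k=-u_k^*$. Hence

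$$\max\{\sigma_-|d|^2,\ |Gd|^2/\sigma_+\}\leqslant d^\top Gd\leqslant|z_k|u_k^*.$$

The claims follow from $|d|\geqslant|z_k|$ and $|Gd|\geqslant u_k^*$.

(b) Given $\tilde A,R,h'$, the variable $z_k$ is normal with variance $1/R$. Also $\mathbb E\sqrt R\leqslant1$. ∎

**LEMMA 3.** *For fixed $t>0$, let $\mathcal T=\{j:-t\leqslant z_j<0\}$.*

(a) *If $\alpha>0$, then $|z-\beta-Z|\leqslant C\varepsilon\sqrt n$ on $\Omega$, and $n^{-1}\sum_{\mathcal T}z_j^2\to V(t)$ in probability.*

(b) *For any $\alpha$ there are $c_0,C$, independent of $t$, such that $\Pr(\sum_{\mathcal T}z_j^2<c_0n)\leqslant C/t^2+o(1)$.*

PROOF. (a) Lemma 2 gives $|z-(\lambda^*-u^*)|\leqslant C\varepsilon|u^*|$. Since $u^*=G(\lambda^*-\lambda^\emptyset)$, we have

$$\lambda^*-u^*=\lambda^\emptyset-E(\lambda^*-\lambda^\emptyset).$$

Together with (2) and $\|H^{1/2}-I\|\leqslant C\varepsilon$, this proves the first claim. Thus all but $C\varepsilon n$ coordinates of $z$ are within $\sqrt\varepsilon$ of those of $\beta+Z$. As $\varepsilon\to0$, the second claim follows.

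(b) Since $\lambda^\emptyset=\lambda^*-Hu^*$, Lemma 2 gives $|\lambda^\emptyset_-|\leqslant|Hu^*|\leqslant C|z_-|$ on $\Omega$. Condition on an $X$ with $\sigma_-I\preceq G\preceq\sigma_+I$. A positive fraction of the $\beta_j$ are bounded, so the conditional mean of $|\lambda_-^\emptyset|^2$ is at least $cn$. Also $|\lambda^\emptyset_-|$ is a $C$-Lipschitz function of $Z$, so its variance is bounded, by the Gaussian Poincaré inequality. Hence $|z_-|^2\geqslant2c_0n$ w.h.p., for some $c_0>0$.

Given $\tilde A$ and $R$, the variable $z_k$ is normal with mean $\beta_k\geqslant0$ and variance $|v(\mu^*)|^2/(mR)$. By (2), $\Omega$ is contained in the event that this variance is at most $C$. So $\mathbb E[(z_k)_-^4;\Omega]\leqslant C$, and

$$\mathbb E\Big[\sum_{z_j<-t}z_j^2;\ \Omega\Big]\leqslant Cn/t^2.$$

Markov's inequality completes the proof. ∎

**2.2. A LIMIT FOR EVERY BRANCHING RULE.** Some restriction on rules is needed, since a rule that reads all the data could first solve P by another method. For a set $D$ of deleted variables, let

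$$\mathcal I(D)=\big(\lambda^\emptyset,\ L(\lambda^\emptyset),\ \operatorname{diag}H,\ (He_j)_{j\in D}\big).$$

A *rule* produces an ordering $k_1,\dots,k_n$ of the variables in which $k_{i+1}$ is a measurable function of $k_1,\dots,k_i$ and $\mathcal I(D_i)$, where $D_i=\{k_1,\dots,k_i\}$. A rule that stops early is completed in the order of the indices. Rules may know $\beta$ and may use unlimited computation. Our estimates are uniform over rules, so randomized rules are covered too.

For $J\subseteq D$ we have

$$u^J_J=-H_{JJ}^{-1}\lambda_J^\emptyset,\qquad\lambda^J=\lambda^\emptyset+Hu^J,\qquad L(\lambda^J)=L(\lambda^\emptyset)+(u^J)^\top Hu^J, \tag{5}$$

and the inverse Gram matrix of the remaining variables is the corresponding block of $H-H_{\cdot J}H_{JJ}^{-1}H_{J\cdot}$. So a rule knows the coefficients, multipliers, residual sums of squares and standard errors of all these regressions. In particular it can use $t$-statistics, or the exact increase in $L$ that each possible next deletion would cause. Both of the rules singled out in [4] are included.

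The next proof changes the data in a way that the rule cannot detect, so that a correct deletion becomes a wrong one.

**THEOREM 1.** *Suppose $0\leqslant\alpha<\alpha_*$ and $0<\delta<\gamma$. For any rule, w.h.p. every $i$ satisfies at least one of the following:*

(i) $\sum_{j\notin D_i}(u_j^*)^2\geqslant n/\log n$;

(ii) *$D_i$ contains at least $n^{\gamma-\delta}$ variables with $\lambda_j^*>1/\log n$.*

*Moreover, w.h.p. $|\lambda^{D_i}-\lambda^*|^2\geqslant n^{\gamma-\delta}$ for all $i$, and $L(\lambda^{D_i})-L(\lambda^*)\geqslant n^{\gamma-\delta}$ whenever $\lambda^{D_i}$ is feasible.*

PROOF. Put $\eta=1/\log n$, $r=\log\log n$ and $K=\lceil n^{\gamma-\delta}\rceil$. Fix $p_0>0$. There are constants $t>0$ and $0<q<q_1$ such that

$$\frac{\alpha t^2}{2q}<\frac\alpha{\alpha_*}+\frac\delta2 \tag{6}$$

and, with probability at least $1-p_0-o(1)$,

$$\sigma_-^2\sum_{j\in\mathcal T}z_j^2\geqslant\sigma_+^2q_1n. \tag{7}$$

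If $\alpha>0$, use Lemma 3(a), with $t$ nearly attaining the supremum in (1) and $q,q_1$ just below $V(t)$. If $\alpha=0$, use Lemma 3(b), with $t$ large and $q_1$ small.

*Step 1: a shift that the rule cannot see.* Fix a sequence $\pi=(k_1,\dots,k_i,k)$ of distinct indices. Let $D=\{k_1,\dots,k_i\}$, and let $\mathcal A_\pi$ be the event that the rule begins with $\pi$. Free the variable $k$, and define

$$\mathcal V=\{v\in\mathbb R^n:\tilde x_j^\top\tilde Av=0\text{ for all }j\notin D\cup\{k\}\}.$$

Write the component of $v(\mu^*)$ orthogonal to $\mathcal V$ as $s\hat v$, with $s\geqslant0$ and $|\hat v|=1$. Only the case $s>0$ will be used. All these objects are functions of $\tilde A$.

Block inversion gives, for $j,l\ne k$,

$$H_{jl}=(\tilde G^{-1})_{jl},\qquad H_{kj}=-h'^\top\tilde G^{-1}e_j,\qquad H_{kk}=\omega:=1/R+h'^\top\tilde G^{-1}h'.$$

By (4), $(\lambda^\emptyset)'$ and $L(\lambda^\emptyset)$ depend only on $\tilde A$, and $\lambda_k^\emptyset=\beta_k+h^\top v((\lambda^\emptyset)')$. The vector $v((\lambda^\emptyset)')$ lies in $\mathcal V$ by the normal equations. The vector $(0,\tilde G^{-1}e_j)$ also lies in $\mathcal V$ for $j\in D$. Hence $\mathcal I(D)$ depends only on $\tilde A$, $\omega$ and the projection of $h$ on $\mathcal V$.

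Use $(\tilde A,\omega,h)$ as coordinates. They determine $A^\top A$, and hence $L$. We have shown that $\mathcal A_\pi$ is preserved by the shift

$$S_x:(\tilde A,\omega,h)\mapsto(\tilde A,\ \omega,\ h+x\hat v/\sqrt m),$$

provided the new value of $R$ is positive. This shift increases $z_k$ by $xs/\sqrt m$.

*Step 2: the cost of the shift.* By Lemma 1, with Jacobian $|\partial R/\partial\omega|=R^2$, the density $f$ of $(\omega,h)$ given $\tilde A$ is proportional to $R^ae^{-b/2}$, where

$$a=\tfrac12(m+n)+1,\qquad b=mR(1+|h|^2),\qquad R=(\omega-h'^\top\tilde G^{-1}h')^{-1}>0.$$

Call $k$ *regular* if

$$|R-1|\leqslant1/r,\quad|h|^2\leqslant2n/m,\quad|b-2a|\leqslant r\sqrt m,\quad\sigma_-I\preceq\tilde A^\top\tilde A\preceq\sigma_+I.$$

Since $b\sim\chi^2_{m+n}$, each variable is regular with probability $1-o(1)$, uniformly in $k$. So w.h.p. all but $o(n)$ variables are regular.

Suppose $k$ is regular and $|x|\leqslant\log n$. Then $S_x$ changes $h'^\top\tilde G^{-1}h'$ by $O(|x|\sqrt n/m)$. It therefore replaces $R$ by $R(1+\rho)$, with $\rho=O(|x|\sqrt n/m)=o(1)$. With $\xi=\sqrt m\,h^\top\hat v$, the change in $\log f$ is exactly

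$$a\log(1+\rho)-\rho b/2-R(1+\rho)(x\xi+x^2/2).$$

Since $\log(1+\rho)\geqslant\rho-\rho^2$, this is at least

$$-(1+o(1))(x\xi+x^2/2)-C(x^2n/m+r|x|). \tag{8}$$

*Step 3: counting.* Let $\mathcal B_\pi$ be the event that $\mathcal A_\pi$ occurs, that $s^2\geqslant qn$, and that fewer than $2K$ indices $j\in D$ have $\mu_j^*>2\eta$. The shifts preserve $\mathcal B_\pi$. Put

$$\mathcal B_\pi^-=\mathcal B_\pi\cap\{k\text{ regular},\ z_k\geqslant-t\},\qquad\mathcal B_\pi^+=\mathcal B_\pi\cap\{z_k>2\eta\}.$$

On the part of $\mathcal B_\pi^-$ where $\xi\leqslant r^2$, apply $S_x$ with $x=(t+3\eta)\sqrt{m/(qn)}$. The image lies in $\mathcal B_\pi^+$. Here $x^2=(\alpha t^2/q+o(1))\log n$ and $x^2n/m=O(1)$. So by (6) and (8), the density is multiplied by at least $n^{-\alpha/\alpha_*-\delta/2}$.

On the part where $\xi>r^2$, apply $S_{-1}$. The image lies in $\mathcal A_\pi$, and by (8) the density is multiplied by at least $r$.

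For fixed $\tilde A$, both maps are translations. Hence

$$\Pr(\mathcal B_\pi^-)\leqslant n^{\alpha/\alpha_*+\delta/2}\Pr(\mathcal B_\pi^+)+\Pr(\mathcal A_\pi)/r.$$

Now sum over all sequences $\pi$ of all lengths. Exactly $n$ of the events $\mathcal A_\pi$ occur. If $\mathcal B_\pi^+$ occurs, then $\lambda^*=\lambda^{(k)}$, so $k$ is among the first $2K$ variables in the rule's ordering that have $\lambda_j^*>2\eta$. Thus at most $2K$ of these events occur, and

$$\sum_\pi\Pr(\mathcal B_\pi^-)\leqslant2Kn^{\alpha/\alpha_*+\delta/2}+n/r=o(n). \tag{9}$$

*Step 4: conclusion.* Suppose that $\Omega$ and (7) hold. Put $c_1=(q_1-q)/(2t^2)$. By (7), $\mathcal T$ has at least $2c_1n$ members. Let $i_0$ be the first time at which the rule has chosen $\lfloor c_1n\rfloor$ of them. For $i\leqslant i_0$, Lemma 2 and (7) give

$$\sum_{j\notin D_i}(u_j^*)^2\geqslant\sigma_+^2(q+q_1)n/2, \tag{10}$$

which implies (i). It remains to prove (ii) at $i_0$, since it then holds at all later times.

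Suppose that (ii) fails at $i_0$. Consider a step $i+1\leqslant i_0$ at which a regular $k\in\mathcal T$ is chosen, and let $\pi$ be the sequence of choices up to that step. By Lemma 2, $|\lambda^{(k)}-\lambda^*|\leqslant Ct$. So fewer than $K+Ct^2/\eta^2\leqslant2K$ indices $j\in D_i$ have $\mu_j^*>2\eta$.

The linear map $v\mapsto(-\tilde x_j^\top\tilde Av)_{j\notin D_{i+1}}$ has norm at most $\sigma_+$ and vanishes on $\mathcal V$. It sends $v(\mu^*)$ to the corresponding coordinates of $u(\lambda^{(k)})$. Hence (10) gives

$$\sigma_+s\geqslant\sigma_+\sqrt{(q+q_1)n/2}-Ct,$$

and so $s^2\geqslant qn$. Thus $\mathcal B_\pi^-$ occurs.

When all but $o(n)$ variables are regular, this produces $c_1n-o(n)$ occurrences. By (9) and Markov's inequality, that has probability $o(1)$. Since $p_0$ was arbitrary, the first assertion follows.

For the remaining assertions, apply the first with $\delta/2$. In case (i), $u^{D_i}$ vanishes off $D_i$, so $\sigma_+^2|\lambda^{D_i}-\lambda^*|^2\geqslant n/\log n$. In case (ii), $|\lambda^{D_i}-\lambda^*|^2\geqslant n^{\gamma-\delta/2}/\log^2n$. Now use (3). ∎

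**2.3. THE MOST NEGATIVE RULE.** We now show that this rule attains the bound on the objective value in Theorem 1. Until the end of Section 3 we assume $\alpha>0$, so that $\varepsilon\to0$. The first two lemmas control the distance to the optimum.

**LEMMA 4.** *On $\Omega$, every $J$ satisfies*

$$(1-\varepsilon^2)|\lambda^J-\lambda^*|^2\leqslant|\lambda^J_-|^2+M(J),\qquad L(\lambda^J)-L(\lambda^*)\leqslant\sigma_+M(J).$$

PROOF. Put $d=\lambda^J-\lambda^*$. For $j\in J$ we have $d_j=-\lambda_j^*$. For $j\notin J$ we have $d_j+(Ed)_j=-u_j^*$. If such a $j$ has $\lambda_j^*>0$, then $d_j=-(Ed)_j$. If it has $\lambda_j^*=0$, then either $d_j=\lambda_j^J<0$ or $0\leqslant d_j\leqslant-(Ed)_j$. Summing squares gives the first inequality.

For the second, set the coordinates of $\lambda^*$ in $J$ to zero. This increases $L$ by at most $\sigma_+M(J)$, since the linear term vanishes by complementarity. The resulting point is no better than $\lambda^J$. ∎

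**LEMMA 5.** *Fix $\alpha_0>\alpha_*$. W.h.p., every $J$ with $M(J)\leqslant n$ satisfies*

$$|\lambda^J-\lambda^*|\leqslant C\sqrt n,\qquad|\lambda_-^J|^2\leqslant\tfrac12\alpha_0nt^2,\quad\text{where }t=\max_j(\lambda_j^J)_-.$$

PROOF. By (5) and (2),

$$|\lambda^J-\lambda^\emptyset|\leqslant C|\lambda^\emptyset_J|\leqslant C\big(|\lambda^\emptyset-\lambda^*|+\sqrt{M(J)}\big)\leqslant C\sqrt n.$$

This gives the first claim.

Off $J$, the vector $\lambda^J-\lambda^\emptyset$ agrees with $-E(\lambda^J-\lambda^\emptyset)$. Therefore $\sum_{j\notin J}(\lambda^J_j-\beta_j-Z_j)^2\leqslant C\varepsilon^2n$, and all but $C\varepsilon n$ of these differences are at most $\sqrt\varepsilon$ in size. By the last paragraph of Section 1.4, w.h.p.

$$\#\{j:\lambda_j^J\in U\}\leqslant n\big(\Pr(\zeta\in U)+o(1)\big),$$

uniformly over these sets $J$ and all intervals $U\subset(-\infty,0)$. If $t>0$, take $U=[-t,-t\sqrt x)$ and integrate over $0<x<1$. The result is $|\lambda^J_-|^2/t^2\leqslant n(V(t)/t^2+o(1))$, and (1) applies. ∎

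The *$k$th reduced run* is the algorithm of Section 1.3 applied to the reduced problem. Write $\mu^0,\mu^1,\dots$ for its successive subproblem solutions, and put $d^i=\mu^i-\mu^*$. These vectors are functions of $\tilde A$, and so are independent of $(R,h)$.

**LEMMA 6.** *Up to and including the subproblem at which $k$ is first chosen for deletion, or throughout if it is never chosen, the true run and the $k$th reduced run use the same index sets. During this time the $i$th true solution agrees with $\mu^i$ off $k$, and its $k$th coordinate is*

$$\ell(\mu^i)=z_k-h'^\top d^i.$$

PROOF. If $k\notin J$, then (4) shows that the true and reduced subproblems have the same coefficients and multipliers off $k$, and that $\lambda_k^J=\ell((\lambda^J)')$. Each choice in the algorithm minimizes a coefficient, a multiplier or a step length. By induction these quantities, and the points $p$, agree off $k$. So the two runs make the same choice unless the true run chooses $k$. If just one of the two solutions is feasible, then $k$ is the only negative variable and is chosen. ∎

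Fix $\alpha_1>\alpha_*$. Call $k$ *exceptional* if some solution in the descent of the $k$th reduced run satisfies

$$n^{-2}\leqslant|d^i|\leqslant n\qquad\text{and}\qquad(h'^\top d^i)^2\geqslant\frac{2|d^i|^2}{\alpha_1n}.$$

**LEMMA 7.** (a) *W.h.p., $|h'^\top d^i|\leqslant C|d^i|/\sqrt n$ for all $k$ and all $i\leqslant n^2$.*

(b) *Uniformly in $k$,*

$$\Pr(k\text{ is exceptional},\ \Omega)\leqslant(\log n)^4\exp\Big(-(1-o(1))\frac m{\alpha_1n}\Big)+n^{-2}.$$

PROOF. Condition on $\tilde A$ and $R$. We may suppose that $R$ and the eigenvalues of $\tilde A^\top\tilde A$ lie in $[\sigma_-,\sigma_+]$. For any vector $d$ determined by $\tilde A$, Lemma 1 gives

$$\Pr\big(|h'^\top d|>4|d|\sqrt{(\log n)/m}\big)\leqslant2n^{-4}. \tag{11}$$

Since $(\log n)/m\leqslant C/n$, a union bound proves (a).

For (b), divide the relevant indices $i$ into $O(\log n)$ classes of the form $\rho\leqslant|d^i|<2\rho$. The subspaces in a descent are nested, so

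$$|\tilde X(d^i-d^l)|^2=|\tilde L(\mu^i)-\tilde L(\mu^l)|.$$

Within a class, the values $\tilde L(\mu^i)$ therefore lie in an interval of length $C\rho^2$. Cut this interval into pieces of length $\rho^2/\log^2n$, and choose one index from each non-empty piece. There are $O(\log^3n)$ representatives in all. Each $d^i$ is within $C|d^i|/\log n$ of its representative $d^l$.

By (11), except with probability $n^{-2}$, we have $h'^\top(d^i-d^l)=o(|d^i|/\sqrt n)$ for all these pairs. An exceptional variable then has a representative with $(h'^\top d^l)^2\geqslant(2-o(1))|d^l|^2/(\alpha_1n)$. The Gaussian tail bound, summed over the representatives, proves (b). ∎

**THEOREM 2.** *Let the descent use the most negative rule.*

(a) *If $\alpha>\alpha_*$, then w.h.p. no deletion is wrong and $\lambda^\tau=\lambda^*$.*

(b) *If $0<\alpha<\alpha_*$, then $M(J_\tau)=n^{\gamma+o(1)}$ and $L(\lambda^\tau)-L(\lambda^*)=n^{\gamma+o(1)}$.*

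PROOF. Fix $\alpha_*<\alpha_0<\alpha_1$. We work on $\Omega$ and on the high probability events of Lemmas 2(b), 5 and 7(a).

Suppose that $M(J_i)\leqslant n$ and that variable $k$ is wrongly deleted at $\lambda^i$. Put $t=-\lambda_k^i>0$. Then $z_k=\lambda_k^*$ and $d^i=(\lambda^i-\lambda^*)'$, so Lemmas 6 and 7(a) give

$$\lambda_k^*+t=h'^\top d^i\leqslant C|d^i|/\sqrt n. \tag{12}$$

By Lemma 5, $|d^i|\leqslant C\sqrt n$, and hence $\lambda_k^*\leqslant C$. Since $\lambda_k^*>n^{-2}$, (12) also gives $|d^i|\geqslant n^{-2}$.

If $k$ is not exceptional, then $t^2\leqslant2|d^i|^2/(\alpha_1n)$. As $k$ is the most negative variable, Lemmas 4 and 5 yield

$$(1-\varepsilon^2)|d^i|^2\leqslant\tfrac12\alpha_0nt^2+M(J_i)\leqslant(\alpha_0/\alpha_1)|d^i|^2+M(J_i).$$

So $|d^i|^2\leqslant CM(J_i)$. By (12), there is a constant $C_1$ such that every wrong deletion made while $M(J_i)\leqslant n$ satisfies

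$$\big(k\text{ is exceptional and }\lambda_k^*\leqslant C_1\big)\quad\text{or}\quad\lambda_k^*\leqslant C_1\sqrt{M(J_i)/n}. \tag{13}$$

(a) Choose $\alpha_1<\alpha$. By Lemma 7(b), w.h.p. no variable is exceptional. A first wrong deletion would have $M(J_i)=0$, contradicting (13). Thus $M(J_\tau)=0$, and $\lambda^\tau=\lambda^*$ by Lemma 4.

(b) Let $0<\delta<1-\gamma$, and put $B=n^{\gamma+\delta}$ and $x=C_1\sqrt{B/n}$. By Lemma 7(b), we can choose $\alpha_1$ so close to $\alpha_*$ that w.h.p. at most $n^{\gamma+\delta/2}$ variables are exceptional. By Lemma 2(b), w.h.p. at most $nx\log n$ variables have $0<\lambda_k^*\leqslant x$.

If $M(J_i)\leqslant B$, then (13) applies to every wrong deletion in $J_{i+1}$. Hence

$$M(J_{i+1})\leqslant C_1^2n^{\gamma+\delta/2}+nx^3\log n=o(B).$$

By induction, $M(J_\tau)\leqslant B$. On the other hand, Theorem 1 and Lemma 4 give

$$n^{\gamma-o(1)}\leqslant L(\lambda^\tau)-L(\lambda^*)\leqslant\sigma_+M(J_\tau).$$

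Both assertions follow. ∎

## 3. Complexity

Almost surely $\lambda_j^J\neq0$ whenever $j\notin J$. So the algorithm ends at $J=J^*$, and

$$N=1+\#J^*+2N_+, \tag{14}$$

where $N_+$ is the number of variables restored in step 3, counted with repetition. No method that starts from the unrestricted solution and changes one index at a time can solve fewer than $1+\#J^*$ subproblems.

Let $W$ be the number of variables that are wrongly deleted at some time in the whole run, and let $\Delta=L(\lambda^\tau)-L(\lambda^*)$. The next estimate is of a kind familiar for greedy methods; compare [11].

**LEMMA 8.** *On $\Omega$, each pass through steps 3 and 4 multiplies the gap $L-L(\lambda^*)$ by at most $1-c/W$. Every subproblem solved after the descent has $|\lambda^J-\lambda^*|^2\leqslant C\Delta$.*

PROOF. Let a pass start at the feasible solution $\lambda=\lambda^J$, with gap $\Delta_1$ and most negative multiplier $u_j=-g$. Since $u^\top\lambda=0$, convexity and (3) give

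$$\Delta_1\leqslant-2u^\top\lambda^*\leqslant2g\sum_{l\in J}\lambda_l^*\leqslant2g\sqrt W\,|\lambda-\lambda^*|\leqslant2g\sqrt{W\Delta_1/\sigma_-}.$$

So $g^2\geqslant\sigma_-\Delta_1/(4W)$. Also $g\leqslant|u-u^*|\leqslant C\sqrt{\Delta_1}$.

During the pass, let $S$ be the complement of the current index set. We claim that $j\in S$ and $u(p)_S=-\kappa e_j$, with $0<\kappa\leqslant g$. This holds initially with $\kappa=g$. When it holds, the next subproblem solution is $p+\kappa G_{SS}^{-1}e_j$. Its $j$th coordinate is positive, so $j$ does not block. Moving a fraction $s$ of the way replaces $\kappa$ by $\kappa_1=(1-s)\kappa$, which preserves the claim, and reduces $L$ by

$$(\kappa^2-\kappa_1^2)(G_{SS}^{-1})_{jj}\geqslant(\kappa^2-\kappa_1^2)/\sigma_+.$$

The pass ends with a full move, so the total reduction is at least $g^2/\sigma_+$. This proves the first assertion, and shows that $\Delta_1\leqslant\Delta$.

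Finally, $|p-\lambda^*|\leqslant C\sqrt{\Delta_1}$ by (3), and each subproblem solution is within $g/\sigma_-$ of the current $p$. ∎

The number of wrong deletions turns out to be much larger than $n^\gamma$. The early errors disturb the remaining coefficients, and many small positive ones become negative and are deleted in turn.

**THEOREM 3.** *For Clark's algorithm:*

(a) *if $\alpha>\alpha_*$, then $N=1+\#J^*$ w.h.p.;*

(b) *if $0<\alpha<\alpha_*$, then $N-1-\#J^*=n^{(1+\gamma)/2+o(1)}$.*

PROOF. Part (a) follows from Theorem 2(a).

*Upper bound in (b).* Keep $\delta$, $B$ and the events used in the proof of Theorem 2(b). Then $\Delta\leqslant CB\leqslant Cn$. By Lemma 4, a feasible $\lambda^J\ne\lambda^*$ has $M(J)>0$. By (3) and Lemma 2(b), its gap is at least $\sigma_-n^{-4}$. Lemma 8 therefore gives

$$N_+\leqslant CW\log n.$$

In particular $N\leqslant n^2$, so Lemma 7(a) covers the whole run.

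Suppose $\lambda_k^*>0$ and $k$ is first deleted in step 4, at the subproblem $J$. Then $\lambda_k^J<0$, and Lemmas 6, 7(a) and 8 give

$$\lambda_k^*<\lambda_k^*-\lambda_k^J\leqslant C|\lambda^J-\lambda^*|/\sqrt n\leqslant C\sqrt{B/n}.$$

With (13), this shows that every variable counted by $W$ is exceptional or has $0<\lambda_k^*\leqslant C\sqrt{B/n}$. By Lemma 2(b), w.h.p.

$$W\leqslant n^{\gamma+\delta/2}+C\sqrt{nB}\log n.$$

As $\delta$ is arbitrarily small, (14) gives the upper bound.

*Lower bound in (b).* Let $W_0$ be the number of wrong deletions in the descent. Each must be undone, so $N_+\geqslant W_0$. Fix $0<\delta<\gamma$, and put

$$K=\lceil n^{(1+\gamma)/2-\delta}\rceil,\qquad\rho=n^{(\gamma-\delta)/2},\qquad x=\rho/\sqrt{2m}.$$

Choose $C_0$ so that $\mathcal K=\{k:\beta_k\leqslant C_0\}$ has at least $cn$ members. For $k\in\mathcal K$, let $d$ be the vector $d^i$ at the end of the $k$th reduced descent. Let $\mathcal Q_k$ be the event that

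- the reduced descent deletes fewer than $K$ variables with $\mu_j^*>0$,
- $|d|\geqslant\rho$, and
- $|\beta'-\mu^*|\leqslant C\sqrt n$, with the constant of (2).

This event depends only on $\tilde A$. Let $\mathcal U_k=\mathcal Q_k\cap\{0<z_k<x<h'^\top d\}$.

Condition on $\tilde A$ in $\mathcal Q_k$ and on $R\in[\frac12,2]$. Then $h'^\top d$ is centred normal with standard deviation at least $x$, and $h'^\top(\beta'-\mu^*)$ has variance $O(n/m)=o(1)$. So with probability at least $1/10$, both $h'^\top d>x$ and $|h'^\top(\beta'-\mu^*)|\leqslant1$. Given such an $h'$, the variable

$$z_k=\beta_k+h'^\top(\beta'-\mu^*)+\sqrt m\,h_0$$

lies in $(0,x)$ with probability at least $cx$. Hence $\Pr(\mathcal U_k)\geqslant cx\Pr(\mathcal Q_k)$.

On $\mathcal U_k$ we have $\lambda^*=\lambda^{(k)}$ and $z_k-h'^\top d<0$. By Lemma 6, the true descent deletes $k$, and this is one of its first $K$ wrong deletions. So at most $K$ of the events $\mathcal U_k$ occur. It follows that

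$$\sum_{k\in\mathcal K}\Pr(\mathcal Q_k)\leqslant CK/x=o(n). \tag{15}$$

By Lemma 3(a), w.h.p. at least $cn$ members of $\mathcal K$ have $\lambda_k^*>0$, since a positive fraction of them have $Z_k>1$. By Theorem 1, w.h.p. $|\lambda^\tau-\lambda^*|^2\geqslant2\rho^2$. Suppose that these events, $\Omega$ and the event of Lemma 7(a) hold, and that $W_0<K$.

Then at least $cn-K$ members $k$ of $\mathcal K$ have $\lambda_k^*>0$ and survive the descent. For each of them, the true and reduced descents coincide, $\mu^*=(\lambda^*)'$, and $|\lambda^\tau-\lambda^*|^2\leqslant(1+C/n)|d|^2$. So $\mathcal Q_k$ holds for all of them. By (15) and Markov's inequality, this has probability $o(1)$. Thus $W_0\geqslant K$ w.h.p. ∎

The hypothesis under which Clark proved his linear bound [4, Theorem 4] holds vacuously w.h.p. when $\alpha>\alpha_*$. For $0<\alpha<\alpha_*$ it fails by a wide margin.

**COROLLARY.** *If $0<\alpha<\alpha_*$ and $\delta>0$, then w.h.p. the first feasible solution has at least $n^{\gamma-\delta}$ negative multipliers.*

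PROOF. Put $d=\lambda^\tau-\lambda^*$. A wrongly deleted variable $k$ has multiplier $(Gd)_k=-\lambda_k^*+(Ed)_k$. Those with non-negative multipliers therefore contribute at most $\varepsilon^2|d|^2$ to $M(J_\tau)$. By Lemma 4, this is $o(M(J_\tau))$. By (13), each of the others contributes at most $C_1^2$. Now apply Theorem 2(b). ∎

## 4. Results

Table 1 collects the conclusions, all of which hold w.h.p.

**TABLE 1.** *The model of Section 1.4, with $m/(n\log n)\to\alpha$*

| | $0<\alpha<\alpha_*$ | $\alpha>\alpha_*$ |
|---|---|---|
| Gap at the first feasible solution, most negative rule | $n^{1-\alpha/\alpha_*+o(1)}$ | $0$ |
| Lower bound on this gap for every rule of Section 2.2 | $n^{1-\alpha/\alpha_*-o(1)}$ | $0$ |
| Subproblems beyond $1+\#J^*$ in Clark's algorithm | $n^{1-\alpha/(2\alpha_*)+o(1)}$ | $0$ |

For pure noise, $V(t)=\Phi(t)-\frac12-t\varphi(t)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The supremum in (1) is attained near $t=1.37$, and

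$$\alpha_*\approx0.214.$$

This is the largest possible value, because the density of $\zeta$ on the negative axis never exceeds $\varphi$. If a fraction $\theta$ of the $\beta_j$ vanish and the others tend to infinity, the threshold is multiplied by $\theta$.

As $\alpha$ increases to $\alpha_*$, the exponent in the last row tends to $\frac12$ rather than $0$. For pure noise this jump is visible in the distribution of $N$. Changing the sign of column $j$ changes the sign of $\lambda_j^J$ or $u_j^J$, and leaves the other coefficients and multipliers unchanged. By this standard symmetry, $\Pr(J^*=J)=2^{-n}$ for every $J$, so $\#J^*$ is binomial. Theorem 3 then gives $N/n\to\frac12$ in probability in both columns of the table. But $(N-n/2)/\sqrt n$ converges to $N(0,\frac14)$ when $\alpha>\alpha_*$, and tends to $+\infty$ in probability when $0<\alpha<\alpha_*$.

Clark's experiments had $n\leqslant40$. Since $0.214\log n<1$ for $n\leqslant100$, all his dimensions lie on the favourable side of the curve $m=0.214\,n\log n$. This is consistent with his success rate, although an asymptotic theorem for Gaussian data proves nothing about those experiments. Theorem 1 does show that, in the Gaussian model, such a success rate cannot persist as $n$ grows with $m/n$ fixed and greater than 1.

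## 5. Extension to other algorithms

The lower bound does not require deleted variables to stay deleted. An *exchange method* starts at $J=\emptyset$ and adds or removes one index at a time until it reaches the optimum. Each decision may use the previous decisions and $\mathcal I(D)$, where $D$ is the set of all variables deleted at any earlier time. This class includes Clark's algorithm with any heuristics based on the regression output. It also includes single principal pivoting with the most negative or least index rule, started from the unrestricted solution.

**THEOREM 4.** *If $0\leqslant\alpha<\alpha_*$ and $0<\delta<\gamma$, then w.h.p. any given exchange method solves at least*

$$1+\#J^*+2n^{\gamma-\delta}$$

*subproblems.*

PROOF. List the variables in the order in which they are first deleted. The moves between two successive first deletions are determined by information already available, so this ordering is a rule. When the method stops, the set $D_i$ of variables ever deleted contains $J^*$. Thus alternative (i) of Theorem 1 fails, and (ii) holds. Each member of $J^*$ has cost at least one exchange, and each wrongly deleted variable has cost at least two. ∎

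## 6. Conclusion

In the Gaussian model, deleting the most negative variable solves the restricted least squares problem exactly once $m/(n\log n)$ has a limit above $\alpha_*$. It then uses the fewest subproblems possible for an exchange method. Below the threshold, no use of the regression output allows such a method to avoid backtracking. In this sense the rule that Clark preferred on experimental grounds is optimal.

The critical case $\alpha=\alpha_*$ is not settled here, and for $\alpha=0$ only the lower bounds are proved. Below the threshold there remains a gap between the exponent $\gamma$ of Theorem 4 and the exponent $(1+\gamma)/2$ of Clark's algorithm, which a method that restores variables earlier might close. Finally, Lemma 1 relies on rotational invariance, so other distributions of the data would need a different argument.
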